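# FB-HALVE: Minimax-Optimal Convergence for Forward-Backward Markov Decision Processes with Inexact Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

In a forward-backward Markov decision process (FB-MDP), one sequence of actions drives two states that run in opposite directions of time. Amidzadeh and Di Francesco (2025) introduced these processes and stated a rate of $O(I^{-1/2})$ for the squared Pareto-stationarity residual after $I$ updates. Variance reduction gives $I^{-2/3}$ for regular policies. This work determines how far below these rates a class of inexact critics can take the learner. If some critic with a $K$-bit description predicts the returns up to an error $\delta$, our algorithm attains
$$\tilde O\big(K/I+(K\delta/I)^{2/3}\big)$$
after $I$ episodes and leaves no objective below its initial value. It knows neither the good critic nor $\delta$, and it needs no realizability, coverage or importance-weight condition. A lower bound for arbitrary learners shows that the joint dependence on $K$, $\delta$ and $I$ is optimal up to logarithms. A second algorithm needs only the second moment of the gradient estimate, and its guarantee contains the original $O(I^{-1/2})$ rate as a special case.

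## 1 Introduction

Reinforcement learning (RL) usually deals with states that unfold from an initial condition. Some quantities, such as the remaining delay of a request or a recursive utility, are instead fixed by a terminal condition. Amidzadeh and Di Francesco (2025) proposed FB-MDPs to handle both kinds of state, together with a multi-objective actor-critic method, FB-MOAC. Their main result (Theorem 4.3 there) bounds the average squared Pareto-stationarity residual by $O(I^{-1/2})$. It uses multi-objective weights computed from the exact gradients, and step sizes that depend on the unknown residual.

That analysis uses the critics only to form a stochastic gradient. A critic can also predict the returns of policies that have never been tried, which should save many episodes. However, the learner rarely knows which candidate critic to trust, and usually none is exact. We quantify the value of such imperfect knowledge through the following contributions.

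- We introduce **FB-HALVE**, which attains $\tilde O(K/I+(K\delta/I)^{2/3})$ simultaneously for all critics in a given class. This beats the variance-reduced rate once $K\delta\ll1$ and $K^3\ll I$, and a wrong critic causes **no error floor** (Section 4.2).
- We prove a **matching lower bound**. Reaching residual $\epsilon$ without worsening an objective takes $\tilde\Theta(\epsilon^{-3}\min\{1,K(\delta+\epsilon)\})$ episodes. In particular, the description length and the error of the critics must multiply (Section 4.3).
- We give a second bound **under the moment conditions of the original theorem**. It ranges from $O(I^{-1/2})$ to $O(K/I)$ and uses neither exact weights nor residual-dependent steps (Section 4.4).

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ the Frobenius norm. Vector inequalities hold componentwise. For $f:\mathbb R^d\to\mathbb R^m$, the matrix $\nabla f$ has columns $\nabla f_j$. The letters $c,C$ denote universal constants, and tildes hide logarithmic factors.

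## 2 Background

We first describe where inexact critics come from and then review the closest results.

### 2.1 Motivating Example

In the edge-caching problem of Amidzadeh and Di Francesco (2025), demand evolves forward and latency evolves backward. Both follow formulas with a few physical constants. Each choice of constants gives a simulator, and hence a prediction of the returns of every policy. A real network matches none of these simulators. Optimizing the best one leaves a permanent error, while ignoring them all wastes episodes.

### 2.2 Related Work

**Convergence of multi-objective and policy gradient methods.** Variance-reduced multi-gradient methods reach residual $\epsilon$ with $O(\epsilon^{-3})$ samples, which is the rate $I^{-2/3}$ (Fernando et al., 2024; Zhuo et al., 2026). Paczolay et al. (2026) obtain this complexity for policy gradients. They also prove lower bounds for black-box feedback, which do not cover observed trajectories. Montenegro et al. (2026) reach $\tilde O(1/I)$ for one objective when importance weights have bounded variance. We do not claim the exponent $2/3$ as new. Our contribution is the optimal dependence on the critics.

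**Model-based local convergence.** Luo et al. (2019) study monotone convergence to local maxima with learned models. The closest work is that of Dong et al. (2021), who show that the complexity of the model class alone can control local convergence. They assume that the class contains the true, deterministic environment. Their bandit bound is of order $\epsilon^{-8}$ and, unlike ours, includes a second-order condition. Woodworth et al. (2023) use one known proxy objective, correct it to first order, and pay only for the smoothness of its error. Section 4.4 combines their correction with the online gradient prediction of Dong et al.

**Techniques.** Our local search combines SPIDER (Fang et al., 2018), Hessian-aided gradient differences (Shen et al., 2019) and common ascent directions (Désidéri, 2012). Critics are eliminated by the halving rule (Littlestone, 1988). Warm starts were used to speed up the search for stationary points by Vavasis (1993) and Lowy et al. (2024). The weights in Section 4.4 follow ideas of Catoni (2012) and Wintenberger (2017). Lower bounds based on hidden paths go back to Aldous (1983) and Vavasis (1993).

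## 3 Multi-Objective FB-MDPs

This section fixes the solution concept, the model and the derivative formulas.

### 3.1 Pareto Stationarity

For objectives $J=(J_1,\dots,J_m)$ on $\mathbb R^d$, the residual is
$$\Gamma(\theta)=\min\Big\{\|\nabla J(\theta)\beta\|:\ \beta\ge0,\ \textstyle\sum_j\beta_j=1\Big\}.$$
Its square is the quantity averaged in the original theorem. Since $\Gamma$ can be made small by sacrificing all objectives but one, we ask for more.

**Definition 3.1.** Given an initial parameter $\theta^0$, a parameter $\theta$ is an *$\epsilon$-solution* if $\Gamma(\theta)\le\epsilon$ and $J(\theta)\ge J(\theta^0)$.

If $q$ is the point of least norm in the convex hull of $g_1,\dots,g_m$, its optimality condition reads
$$\langle g_j,q\rangle\ge\|q\|^2\quad\text{for all }j.\tag{1}$$

### 3.2 Forward-Backward Markov Decision Processes

An episode of horizon $T$ has two passes. The forward pass starts from $s_1$ and draws $a_t\sim\pi_\theta(\cdot|s_t)$ and $s_{t+1}\sim P_f(\cdot|s_t,a_t)$. The backward pass starts from $y_T$ and draws $y_{t-1}\sim P_b(\cdot|y_t,a_t)$. The learner observes the episode and its vector $R$ of cumulative forward and backward rewards, normalized to lie in $[0,1]^m$. The objectives are $J(\theta)=\mathbb E_\theta R$.

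The spaces are arbitrary and the dynamics are unknown. Our upper bounds also allow $P_b$, $y_T$ and the backward rewards to depend on the forward states.

### 3.3 Characterizing the Derivatives

**Assumption 1 (regular actor):** The density $\pi_\theta(a|s)$ is positive and twice continuously differentiable in $\theta$, with $\|\nabla\log\pi_\theta\|\le G$ and $\|\nabla^2\log\pi_\theta\|\le M$. We write $L=T^2G^2+TM$.

Amidzadeh and Di Francesco verify their smoothness assumption through bounds of this kind (their Proposition 4.1).

**Lemma 3.2.** *Let $S=\sum_{t=1}^T\nabla\log\pi_\theta(a_t|s_t)$ and $H=SS^\top+\nabla S$. Under Assumption 1,*
$$\nabla J_j=\mathbb E_\theta[R_jS],\qquad\nabla^2J_j=\mathbb E_\theta[R_jH],\qquad\|S\|\le\sqrt L,\qquad\|H\|\le L.$$

*Proof.* The kernels do not depend on $\theta$. Hence the likelihood ratio of an episode under $\theta'$ and $\theta$ is $\prod_t\pi_{\theta'}(a_t|s_t)/\pi_\theta(a_t|s_t)$. This ratio and its first two derivatives are bounded for $\theta'$ near $\theta$, so we may differentiate twice under the expectation. ∎

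**Remark 3.3.** Lemma 3.8 of the original paper credits $a_t$ only with backward rewards at times up to $t$. This misses the influence of $a_t$ on later actions. For example, take $T=2$, binary actions and $s_2=a_1$. Let $a_1=1$ with probability $1/(1+e^{-\theta})$, and let $a_2=s_2$ with probability $3/4$. Let $y_t=t$, with backward reward $a_2$ at time 2 and zero at time 1. That formula gives gradient zero, although the objective is strictly increasing. We therefore use the full return.

## 4 Forward-Backward Multi-Objective RL with Inexact Critics

A *critic* is a function $f:\mathbb R^d\to[0,1]^m$ that predicts $J$. It may be the value of a simulator, or a network that takes the policy as input (Harb et al., 2020). The learner has a finite class $\mathcal F$ of critics and a prior $\rho>0$ on it. The description length and the error of $f$ are
$$K_f=1+\log_2\frac1{\rho(f)},\qquad\delta_f=\sup_\theta\big\|(J-f)(\theta)-(J-f)(\theta^0)\big\|_\infty\le2.$$
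Constant offsets cost nothing, and the zero critic has $\delta_0\le1$ in every FB-MDP.

### 4.1 The FB-HALVE Algorithm

Rescale $\theta$ so that $L=1$. Given a budget $I$ and a failure probability $\nu$, set $\Lambda=\log(2mI/\nu)$ and $b=\lceil16\Lambda\rceil$. The algorithm consists of several runs, each with an accuracy $\alpha=1/n$ and a tolerance $\delta\ge\alpha$.

#### 4.1.1 Actor

The routine $\mathrm{Climb}(z_0)$ first sets $G_0$ to the average of $SR^\top$ over $bn^2$ episodes at $z_0$. For $l=0,\dots,n-1$ it then does the following.

1. Let $q_l$ be the point of least norm in the convex hull of the columns of $G_l$. If $\|q_l\|\le3\alpha$, *declare* $z_l$ and end the run.
2. Set $z_{l+1}=z_l+\alpha q_l/\|q_l\|$.
3. Play $bn$ episodes, each at an independent uniform point of $[z_l,z_{l+1}]$. Obtain $G_{l+1}$ by adding the average of $H(z_{l+1}-z_l)R^\top$ to $G_l$.

If nothing is declared, the routine returns $z_n$.

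#### 4.1.2 Critics

Define the smallest gain over the initial policy, and its prediction, by
$$\Phi(\theta)=\min_j\big(J_j(\theta)-J_j(\theta^0)\big),\qquad\Phi_f(\theta)=\min_j\big(f_j(\theta)-f_j(\theta^0)\big).$$
Then $|\Phi-\Phi_f|\le\delta_f$. The estimate $\hat\Phi(\theta)$ replaces $J$ by average returns over $bn^2$ fresh episodes at each of $\theta$ and $\theta^0$. A run starts with $\mathcal V=\mathcal F$ and repeats the following round.

1. **Proposal.** Let $\mu(\theta)$ be the lower $\rho$-weighted median of $\{\Phi_f(\theta):f\in\mathcal V\}$. Choose $x$ with $\mu(x)\ge\sup\mu-\delta$, and compute $\hat\Phi(x)$.
2. **Local search.** Start from $x$ if $\hat\Phi(x)\ge\delta$, and from $\theta^0$ otherwise. Apply Climb $10\delta/\alpha$ times in succession. Call the end point $x'$ and compute $\hat\Phi(x')$.
3. **Elimination.** Remove from $\mathcal V$ every $f$ with $|\Phi_f-\hat\Phi|>2\delta$ at $x$ or at $x'$.

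FB-HALVE makes one run for each pair $\alpha=2^{-k}$, $\delta=2^{-k'}$ with integers $0\le k\le\log_2I$ and $-1\le k'\le k$. The runs share the budget equally. A run is abandoned if $\mathcal V$ becomes empty, or if its next call to Climb or $\hat\Phi$ could exceed its share. The output $\hat\theta$ is a point declared with the smallest $\alpha$, or $\theta^0$ if none was declared.

### 4.2 Convergence Analysis

**Theorem 4.1.** *Let Assumption 1 hold, $I\ge2$ and $\nu\in(0,1)$. In every FB-MDP, FB-HALVE uses at most $I$ episodes. With probability at least $1-\nu$, it returns $\hat\theta$ with $J(\hat\theta)\ge J(\theta^0)$ and*
$$\Gamma(\hat\theta)^2\le CL\,\min_{f\in\mathcal F}\left\{\frac{\Lambda^3K_f}{I}+\Big(\frac{\Lambda^3K_f\,\delta_f}{I}\Big)^{2/3}\right\}.\tag{2}$$

*Proof (sketch).* A round that declares nothing finds a point much better than the near-maximizer of the median. The median is then wrong at one of the two points, so half of the remaining prior mass is removed. Hence there are at most $K_f$ rounds, each costing $\tilde O(\delta/\alpha^3)$ episodes. The full proof is in Appendix A. ∎

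**Remark 4.2 (Rate).** Put half of the prior on the zero critic. Then (2) is $\tilde O(I^{-2/3})$ in every FB-MDP, however poor the other critics are. It is $\tilde O(K_f/I)$ as long as $I\le K_f/\delta_f^2$, and for all $I$ if $\delta_f=0$. Taking $\nu=1/I$ gives the same bounds in expectation, since $\Gamma^2\le L$.

**Remark 4.3 (Complexity).** The theorem counts episodes. The proposal step uses none, but it can be computationally expensive.

### 4.3 Optimality of the Rate

By Theorem 4.1 and Remark 4.2, for $L=O(1)$ an $\epsilon$-solution costs
$$\tilde O\big(\epsilon^{-3}\min\{1,\ K(\delta+\epsilon)\}\big)\tag{3}$$
episodes when one of $2^{K-1}$ critics has error at most $\delta$. One might hope to pay for learning and for misspecification separately, at a total of $K\epsilon^{-2}+\delta\epsilon^{-3}$. The next theorem rules this out.

**Theorem 4.4.** *Let $\epsilon$ be sufficiently small, $\delta\in[0,1]$ and $K\ge1$, with $\max\{K,\delta/\epsilon\}\ge C\log^2(1/\epsilon)$. There exist an actor with $G=M=1$ and $d=O(\log(1/\epsilon))$, a parameter $\theta^0$, a class of at most $2^{K-1}$ critics, and a finite family of FB-MDPs with $T=2$ and $m=1$, such that:*

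1. *every FB-MDP in the family has a critic with $\delta_f\le\delta$;*
2. *every algorithm that uses at most*
$$\frac{c\,\min\{1,\ K(\delta+\epsilon)\}}{\epsilon^3\log^8(1/\epsilon)}$$
*episodes fails to return an $\epsilon$-solution with probability at least $1/2$ on some member of the family.*

*Proof (sketch).* The reward rises along a hidden corridor that passes through many small rooms. Finding the exit of each costs about $\epsilon^{-2}$ episodes. Groups of about $\delta/\epsilon$ small rooms lie inside large rooms, within which the reward varies by at most $\delta$. A critic only has to describe the large rooms, whereas the learner must cross every small one. The full proof is in Appendix B. ∎

The algorithm in Theorem 4.4 may know the actor and the whole family, and it observes complete episodes.

### 4.4 Convergence without a Regular Actor

Critics also help when only a noisy gradient is available.

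**Assumption 2:** $J$ is continuously differentiable. One episode at $\theta$ yields a matrix $g$ with $\mathbb Eg=\nabla J(\theta)$ and $\mathbb E\|g\|_F^2\le\sigma^2$.

**Theorem 4.5.** *Let Assumption 2 hold, and let all critics be continuously differentiable with $\|\nabla f\|_F\le\sigma$. Fix $\lambda>0$ and an integer $B$ dividing $I$. The algorithm of Appendix C uses $2I$ episodes, and its iterates satisfy*
$$\frac1I\sum_{i=1}^I\mathbb E\,\Gamma(\theta^i)^2\le C\Big(\frac{\sigma^2K_f}{I}+\zeta^2+\frac{\sigma^2}{B}+\frac{\lambda B}{I}\Big)$$
*for all $f\in\mathcal F$, $\zeta\ge0$ and $0\le\ell\le\lambda/4$ such that*
$$\|\nabla(J-f)(\theta)-\nabla(J-f)(\theta')\|_F\le\zeta+\ell\|\theta-\theta'\|\quad\text{for all }\theta,\theta'.\tag{4}$$

**Remark 4.6.** Let $I$ be a power of two and $\lambda=4\ell+\sigma^2/I$. Let $B$ be the largest power of two not exceeding $\max\{1,\sigma\sqrt{I/\lambda}\}$. The bound becomes
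$$O\big(\sigma^2K_f/I+\zeta^2+\sigma\sqrt{\ell/I}+\ell/I\big).$$
The original proof uses unbiased gradients, $L_0$-smooth objectives and a covariance bound $\mathbf B$. An $L_0$-smooth function with values in $[0,1]$ has squared gradient norm at most $L_0$, so Assumption 2 then holds with $\sigma^2=\operatorname{tr}\mathbf B+mL_0$. The choice $f=0$, $\zeta=0$, $\ell=\sqrt mL_0$ recovers the rate $O(I^{-1/2})$. In general, only the error $J-f$ contributes to the slow term.

## 5 Use Cases

We apply Theorem 4.1 in three situations, under Assumption 1.

### 5.1 A Misspecified Simulator

Let $J^\phi$ be the objectives of a simulator with parameter $\phi$ in a subset of $[0,1]^p$. Suppose that $\|J^\phi-J^{\phi'}\|_\infty\le A\|\phi-\phi'\|_\infty$ with $A\ge1$, and that some $J^\phi$ is uniformly within $\delta$ of $J$. A net of radius $1/(AI)$ gives $K_f=O(p\log(2AI))$ and $\delta_f\le2\delta+2/I$. Therefore
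$$\Gamma(\hat\theta)^2=\tilde O\big(L\,[\,p/I+(p\delta/I)^{2/3}\,]\big).$$
Only $\log A$ enters, so the bound stays polynomial in $T$ even if simulation errors grow exponentially along an episode.

### 5.2 Nonparametric Dynamics

Suppose that the objectives of the candidate FB-MDPs, including the true one, have uniform $\delta$-covers of log-size $O(\delta^{-q})$. Choosing $\delta=I^{-1/(2+q)}$ gives the rate $\tilde O(LI^{-2/(2+q)})$. This is polynomially faster than $I^{-2/3}$ for every $q<1$.

### 5.3 No Model of the Dynamics

Suppose that the weights $w_\theta=\prod_t\pi_\theta(a_t|s_t)/\pi_{\theta^0}(a_t|s_t)$ are bounded by $D$ and form a class of pseudo-dimension at most $p$, with $p\ge1$. Play $I$ preliminary episodes at $\theta^0$, and let the only critic be the average of $w_\theta R$, clipped to $[0,1]^m$.

For a $[0,D]$-valued class of pseudo-dimension $p$, all empirical means are within $CD\sqrt{(p+\log(1/\nu))/I}$ of their expectations with probability $1-\nu$ (Li et al., 2001). Applying this to each objective bounds $\delta_f$. Then (2) gives $\tilde O(L(D^2p)^{1/3}/I)$ for every FB-MDP.

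## 6 Conclusion and Limitations

We determined, up to logarithms, how many episodes an FB-MDP requires when the learner has a class of inexact critics. The rate moves from $I^{-2/3}$ to $1/I$ as the critics improve.

Some informative critic is needed to go below $I^{-2/3}$, and Theorem 4.4 shows that this cannot be avoided. Our critics predict returns across policies, which is more than a critic refitted to each policy does. We make no claim about running time. The lower bound uses the requirement $J(\hat\theta)\ge J(\theta^0)$ and does not address the dependence on $T$. Forward dynamics that depend on the backward state are not covered.

## A Proof of Theorem 4.1

We work with $L=1$. Undoing the rescaling multiplies $\Gamma^2$ by $L$.

**Concentration.** A Hilbert-space martingale that starts at zero and has increments of norm at most $c_i$ ever reaches norm $r$ with probability at most $2\exp(-r^2/(2\sum c_i^2))$ (Pinelis, 1994, Theorem 3.5).

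Fix a call to Climb and an objective $j$. By Lemma 3.2, column $j$ of each sample in step 3 has norm at most $\alpha$ and conditional mean $\nabla J_j(z_{l+1})-\nabla J_j(z_l)$. The error in column $j$ of $G_l$ is therefore a martingale with at most $2bn^2$ increments, each of norm at most $2/(bn^2)$. It ever exceeds $\alpha$ with probability at most $2e^{-b/16}$.

By Hoeffding's inequality, an estimate $\hat\Phi$ has error above $\alpha$ with probability at most $2me^{-b/2}$. There are at most $I$ calls in total. Thus, with probability at least $1-\nu$, all column errors and all errors of $\hat\Phi$ are at most the $\alpha$ of their run. We work on this event.

**Every declared point is a $4\alpha$-solution.** A declared point has $\Gamma\le3\alpha+\alpha$. When Climb takes a step, (1) gives $\langle\nabla J_j(z_l),q_l/\|q_l\|\rangle\ge2\alpha$. By 1-smoothness,
$$J_j(z_{l+1})-J_j(z_l)\ge2\alpha^2-\alpha^2/2\ge\alpha^2\quad\text{for all }j.$$
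So a complete call raises every objective by at least $\alpha$.

The starting point $z$ of a local search satisfies
$$\Phi(z)\ge\max\{0,\ \Phi(x)-2\delta\}.\tag{5}$$
Indeed, if $\hat\Phi(x)\ge\delta$, then $z=x$ and $\Phi(x)\ge0$. Otherwise $\Phi(z)=0$ and $\Phi(x)<2\delta$. Hence every declared point has $\Phi\ge0$, in every run.

**Each completed round halves $\rho(\mathcal V)$.** By (5), $\Phi(x')\ge\Phi(x)+8\delta$. Suppose that more than half of the mass survives the round. Then the median $\mu$ used in this round is within $2\delta$ of $\hat\Phi$ at both $x$ and $x'$, and so within $3\delta$ of $\Phi$. It follows that $\mu(x')\ge\mu(x)+2\delta$, contradicting the choice of $x$.

**Cost of a run.** Fix $f$ and suppose that $\delta\ge\delta_f$. Then $|\Phi_f-\hat\Phi|\le2\delta$ at every tested point, so $f$ is never removed. At most $\log_2(1/\rho(f))$ rounds can be completed, and at most $K_f$ are started. A round makes at most $10\delta/\alpha+2$ calls, each using at most $2b/\alpha^2$ episodes. The run therefore declares a point if its share is at least $24bK_f\delta/\alpha^3$.

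**Choice of the run.** There are $P\le(2+\log_2I)^2$ runs. Put
$$\kappa=24bPK_f/I\le C\Lambda^3K_f/I,\qquad\alpha_*=\max\{(2\kappa)^{1/2},(2\kappa\delta_f)^{1/3}\}.$$
If $\alpha_*>1$, then (2) follows from $\Gamma\le1$. Otherwise let $\alpha$ be the smallest grid value that is at least $\alpha_*$, and let $\delta$ be the smallest that is at least $\max\{\alpha,\delta_f\}$. Then $\alpha\le2\alpha_*$ and
$$\kappa\delta\le2\kappa\max\{\alpha,\delta_f\}\le\alpha^3.$$
So this run has a sufficient share and declares a point. Consequently $\Gamma(\hat\theta)\le8\alpha_*$, which gives (2). ∎

## B Proof of Theorem 4.4

Let $k=\lceil6\log_2(1/\epsilon)\rceil$ and $d=k+1$. Write points of $\mathbb R^d$ as $(h,x)\in\mathbb R\times\mathbb R^k$, and call $h$ the height. In this appendix $|\cdot|$ is the maximum norm. The integers $n,B\ge1$ are chosen in Section B.4.

### B.1 The Landscape

Put $h_*=3000nB$ and divide $[0,h_*]$ into $B$ blocks. Each block consists of $n$ *short legs* of length 500, followed by one *long leg* of length $2500n$. Let $\gamma:[0,h_*]\to\mathbb R^k$ be continuous, with $\gamma(0)=0$ and velocity $u/4$ on each leg. The directions $u$ of the legs are independent and uniform on $\{\pm1\}^k$.

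The *corridor* is $\{0\le h\le h_*,\ |x-\gamma(h)|\le20\}$. A *room* with base $h_0$ and length $\ell$ is
$$\{h_0\le h\le h_0+\ell,\quad|x-\gamma(h_0)|\le20+h-h_0\}.$$
Place a *small* room of length 100 at the start of every short leg, and a *large* room of length $500n$ at the start of every block. A room contains the corridor at its heights, and a large room contains the small rooms of its block. Define
$$V(h,x)=\begin{cases}h-|x-\gamma(h)|&\text{in the corridor and the small rooms},\\2h_0-h-20&\text{in the rest of a large room with base }h_0,\\-\bar h-20&\text{elsewhere},\end{cases}$$
where $\bar h$ is $h$ clipped to $[0,h_*]$.

In any room, $|x-\gamma(h)|\le20+\frac54(h-h_0)$. Hence $V$ is at least the second expression throughout each large room, and at least the third expression everywhere. Also $|V|\le h_*+20\le3020nB$.

**Lemma B.1.** *Let $1\le h\le h_*-1$ and $Q=(h,x)+[-1,1]^d$. There is $w$ with $|w|=1$ such that $V(z+sw)\ge V(z)+s/4$ whenever $s\ge0$ and $z,z+sw\in Q$.*

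*Proof.* Let $v=x-\gamma(h)$. If $|v|<10$, then $Q$ lies in the corridor and $w=(1,0)$ works.

Otherwise take $w=(-1/4,-v/|v|)$. Write $z=(h',x')$ and $v'=x'-\gamma(h')$, so that $|v'-v|\le5/4$. Since $s\le2<|v|$, convexity gives
$$\Big|v'-\frac{sv}{|v|}\Big|\le\Big(1-\frac s{|v|}\Big)|v'|+\frac s{|v|}|v'-v|\le|v'|-\frac{3s}4.$$
Meanwhile $\gamma$ moves by at most $s/16$. Thus the distance to $\gamma$ falls at rate at least $11/16$ along $w$. In particular, the motion never leaves the corridor, and the first expression in $V$ grows at rate at least $1/4$.

Now let $z$ lie in a room with base $h_0$, and put $e=h'-h_0$. Then $|x'-v-\gamma(h_0)|\le2+e/4$, and hence $|v|\le22+5e/4$. By convexity again,
$$\Big|x'-\frac{sv}{|v|}-\gamma(h_0)\Big|\le20+e-s\,\frac{18+3e/4}{22+5e/4}\le20+e-\frac s2.$$
The motion therefore stays in the room until its height is $h_0$, at which point it is in the corridor.

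This proves the claim when $z$ is in the corridor or a small room. If $z$ is in the rest of a large room, use the lower bound on $V$ given by the second expression. That expression grows at rate $1/4$, and the previous case takes over at height $h_0$. For any other $z$, use the third expression, which also grows at rate $1/4$. ∎

### B.2 The FB-MDP

Set
$$\varrho=2\sqrt d\log(2d/\epsilon^2),\qquad\xi=32\epsilon\varrho\sqrt d=\Theta(\epsilon\log^2(1/\epsilon)),\qquad N_0=\frac1{12080\,\xi}.$$
We will have $nB\le N_0$. Then $r(a)=\frac12+\xi V(a/\varrho)$ lies in $[\frac14,\frac34]$.

The FB-MDP has one forward state, horizon 2 and no discount. Its backward states are $y_2=0$ and $y_1\sim\mathrm{Bernoulli}(r(a_2))$, and the backward reward equals the backward state. The actor plays $\theta+Z$, where the coordinates of $Z$ are independent standard logistic variables multiplied by $\sqrt d$. It satisfies Assumption 1 with $G=M=1$, so $L=6$. Moreover,
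$$J(\theta)=\mathbb E\,r(\theta+Z),\qquad\mathbb P(|Z|>\varrho/2)\le2de^{-\varrho/(2\sqrt d)}=\epsilon^2.$$
Let $\theta^0=\varrho\cdot(10,0)$.

**Lemma B.2.** *Every $\epsilon$-solution $\theta=\varrho\cdot(h,x)$ satisfies $|x-\gamma(h_*)|\le22$.*

*Proof.* Suppose that $1\le h\le h_*-1$. Take $w$ from Lemma B.1 and let $\theta'=\theta+\epsilon w/\|w\|$. On the event $|Z|\le\varrho/2$,
$$r(\theta'+Z)-r(\theta+Z)\ge\frac{\xi\epsilon}{4\varrho\sqrt d}=8\epsilon^2.$$
Off this event the difference is at least $-1/2$, so $J(\theta')-J(\theta)\ge7\epsilon^2$. Smoothness bounds the same quantity by $\epsilon\|\nabla J(\theta)\|+3\epsilon^2$. Hence $\Gamma(\theta)\ge4\epsilon$.

Suppose instead that $h<1$, or that $h>h_*-1$ and $|x-\gamma(h_*)|>22$. In both cases $V\le2$ on $(h,x)+[-1,1]^d$. On the other hand, $V\ge5$ on $(10,0)+[-1,1]^d$. Thus $J(\theta^0)-J(\theta)\ge3\xi-\epsilon^2>0$. ∎

### B.3 Finding the End of the Corridor

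Put $N=nB$ and $q=\lfloor1/(3400\xi^2)\rfloor$. We show that $Nq$ episodes do not suffice. The noise $Z$ may be treated as part of the learner's own randomness.

Let $h_i$ be the start of the $i$-th short leg. Define $V_i$ like $V$, after deleting the corridor above height $h_i+100$ and all rooms with base above $h_i$. Then $V_i$ depends only on the legs up to and including this one.

Obtain $V_i^0$ from $V_i$ by using $h-|x-\gamma(h_i)|$ on the $i$-th small room. That room contains the last part of the remaining corridor, so $V_i^0$ depends only on $\gamma|_{[0,h_i]}$. Both functions are bounded by $h_*+20$ in absolute value, and $|V_i-V_i^0|\le25$.

For every fixed $z$,
$$\mathbb P\big(V(z)\ne V_i(z)\ \big|\ \gamma|_{[0,h_i]}\big)\le3\cdot2^{-k}.\tag{6}$$
Indeed, at most three deleted sets occur at the height of $z$:

- A section of the corridor has diameter 40. Changing the direction of short leg $i$ shifts it by at least 50.
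- A section of a small room has diameter at most 240. The same change shifts it by 250.
- A section of a large room has diameter at most $40+1000n$. Changing the long leg of the block containing leg $i$ shifts it by $1250n$.

In each case, once the other legs are fixed, at most one of the $2^k$ directions puts $z$ in the set. This proves (6).

Split the episodes into $N$ phases of $q$ episodes. In a *modified experiment*, phase $i$ uses $V_i$ in place of $V$. Let $E_i$ be the event that some action $a_2$ of phase $i$ has $V(a_2/\varrho)\ne V_i(a_2/\varrho)$. Using the same randomness, the real and modified experiments agree unless some $E_i$ occurs in the modified one.

In the modified experiment, the history before phase $i$ depends on the path only through $\gamma|_{[0,h_i]}$. If phase $i$ used $V_i^0$, the same would be true of its actions, and (6) would bound the probability of $E_i$ by $3q2^{-k}$.

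Two Bernoulli laws with means in $[\frac14,\frac34]$ that differ by at most $25\xi$ have $\chi^2$-divergence at most $\frac{16}3(25\xi)^2$. Hence the likelihood ratio between using $V_i$ and using $V_i^0$ in phase $i$ has second moment at most $(1+3400\xi^2)^q\le e$. By the Cauchy–Schwarz inequality,
$$\mathbb P(E_i)\le(3eq2^{-k})^{1/2}.$$

The output of the modified experiment is independent of the last long leg. It therefore meets the condition of Lemma B.2 with probability at most $2^{-k}$. Since $N\le1/\epsilon$ and $q\le1/\epsilon^2$, the real success probability is at most
$$2^{-k}+N(3eq2^{-k})^{1/2}\le\epsilon^6+3\epsilon<\tfrac12.$$
This holds on average over $\gamma$, and hence for some $\gamma$.

### B.4 The Critics

Let $V^\flat$ equal the second expression in $V$ on the whole of each large room, and equal $V$ elsewhere. Then $0\le V-V^\flat\le1020n$. The objective $f$ built from $V^\flat$ thus has $\delta_f\le1020n\xi$.

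The function $V^\flat$ is determined by the total displacement over the short legs of each block and by the directions of the long legs. There are therefore at most $2^{\kappa B}$ such critics, where $\kappa=k\log_2(2n+2)$. If $n=1$, this is also the number of paths, and we use the exact objectives as critics instead.

Choose
$$n=\max\{1,\lfloor\delta N_0\rfloor\},\qquad B=\max\Big\{1,\Big\lfloor\min\Big\{\frac{N_0}n,\frac{K-1}\kappa\Big\}\Big\rfloor\Big\}.$$
Then $nB\le N_0$ and $\kappa=O(\log^2(1/\epsilon))$.

If $K-1\ge\kappa$, the class above has at most $2^{K-1}$ members and error at most $\delta$. Otherwise $B=1$, and the hypothesis of the theorem forces $\delta N_0\ge1$. A single constant critic then has error at most $6040n\xi\le\delta$.

Finally, $n\ge c(\delta+\epsilon)N_0$ and $B\ge c\min\{N_0/n,K/\kappa\}$. Therefore
$$Nq\ge\frac{c\,\min\{1,K(\delta+\epsilon)\}}{\kappa\,\xi^3},$$
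which is the claimed bound. ∎

## C Proof of Theorem 4.5

In this appendix, matrix norms and inner products are the Frobenius ones.

### C.1 The Algorithm

The iterations are grouped into epochs of length $B$. Each epoch has an anchor $x$, the first being $\theta^0$. The weights $W_f$ start at $\rho(f)$ and are never reset.

At the start of an epoch, average $B$ samples of $g$ at $x$ and project the result onto the ball of radius $\sigma$. Call it $\bar g$. That ball contains $\nabla J(x)$, so $\mathbb E\|\bar g-\nabla J(x)\|^2\le\sigma^2/B$. Define the corrected critics
$$F_f(\theta)=f(\theta)+(\bar g-\nabla f(x))^\top(\theta-x),$$
which satisfy $\|\nabla F_f\|\le3\sigma$. With $\eta=1/(48\sigma^2)$, iteration $i$ is as follows.

1. Let $\hat J=\sum_fW_fF_f/\sum_fW_f$. Choose $\theta^i$ and a probability vector $\beta$ such that, with $r_i=\|\theta^i-x\|$,
$$\hat J_j(\theta^i)-\hat J_j(x)\ge\lambda r_i^2\ \text{ for all }j,\qquad\|\nabla\hat J(\theta^i)\beta\|\le2\lambda r_i.\tag{7}$$
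2. With probability $1/2$ let $z_i=\theta^i$. Otherwise draw $z_i$ uniformly from $[x,\theta^i]$. Sample $g_i$ at $z_i$.
3. Put $u_f=\nabla F_f(z_i)-\nabla\hat J(z_i)$ and $X_f=\eta\langle g_i-\nabla\hat J(z_i),u_f\rangle$. Multiply $W_f$ by $\exp(\operatorname{arsinh}X_f-\eta\|u_f\|^2/3)$.

The next anchor is a uniformly chosen iterate of the epoch.

To see that (7) can be met, maximize $\min_jU_j$, where $U_j(\theta)=\hat J_j(\theta)-\hat J_j(x)-\lambda\|\theta-x\|^2$. A maximizer exists because $\hat J$ is Lipschitz, and the maximum is nonnegative. By (1), the convex hull of the $\nabla U_j$ contains zero there, since otherwise all $U_j$ could be increased. This gives (7).

### C.2 Prediction Error

**Lemma C.1.** *Let $D_i=\nabla(J-\hat J)(z_i)$. For every $f$,*
$$\sum_{i=1}^I\mathbb E\|D_i\|^2\le\sum_{i=1}^I\mathbb E\|\nabla(J-F_f)(z_i)\|^2+96\sigma^2\log\frac1{\rho(f)},$$
*where $\hat J$ and $F_f$ are those in force at iteration $i$.*

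*Proof.* We have $e^{\operatorname{arsinh}X}=X+\sqrt{1+X^2}\le1+X+X^2/2$. Applying this to $-X$ gives $\operatorname{arsinh}X\ge X-X^2/2$.

Condition on everything before $g_i$ is drawn. Put $t_f=\mathbb EX_f=\eta\langle D_i,u_f\rangle$ and $a_f=\eta\|u_f\|^2/6$. From $\|D_i\|\le4\sigma$ and $\|u_f\|\le6\sigma$ we get $|t_f|\le1/2$. From $\mathbb E\|g_i-\nabla\hat J(z_i)\|^2\le16\sigma^2$ we get $\mathbb EX_f^2/2\le a_f$. The expected multiplier of $W_f$ is thus at most
$$(1+t_f+a_f)e^{-2a_f}\le1+t_f.$$
Since $\sum_fW_fu_f=0$, the total weight is a supermartingale starting at 1. By Jensen's inequality, each final weight satisfies $\mathbb E\log W_f\le0$.

On the other hand, the expected increment of $\log W_f$ is at least
$$t_f-3a_f=\tfrac\eta2\big(\|D_i\|^2-\|D_i-u_f\|^2\big).$$
Sum over $i$ and use $D_i-u_f=\nabla(J-F_f)(z_i)$. ∎

### C.3 Completing the Proof

Let $p_i=\|\nabla(J-\hat J)(\theta^i)\|$, and let $q_i^2$ be the mean of $\|\nabla(J-\hat J)\|^2$ over $[x,\theta^i]$. Define
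$$\mathcal E=\frac1I\sum_i\mathbb E(p_i^2+q_i^2)=\frac2I\sum_i\mathbb E\|D_i\|^2,\qquad\mathcal S=\frac1I\sum_i\lambda^2\,\mathbb Er_i^2.$$
Both are finite, because (7) implies $\lambda r_i\le3\sigma$.

By (4),
$$\|\nabla(J-F_f)(z_i)\|\le\zeta+\ell r_i+\|\bar g-\nabla J(x)\|.$$
Lemma C.1 and $\ell\le\lambda/4$ then give
$$\mathcal E\le A+\tfrac38\mathcal S,\qquad A=\frac{192\sigma^2K_f}I+6\zeta^2+\frac{6\sigma^2}B.\tag{8}$$

Integrating along $[x,\theta^i]$ and using (7),
$$J_1(\theta^i)-J_1(x)\ge\lambda r_i^2-r_iq_i\ge\frac{\lambda^2r_i^2-q_i^2}{2\lambda}.$$
Averaged over an epoch, the left side has the same expectation as the change of $J_1$ from one anchor to the next. These changes sum to at most 1, so
$$\mathcal S\le\mathcal E+2\lambda B/I.\tag{9}$$

By (8) and (9), both $\mathcal E$ and $\mathcal S$ are at most $\frac85(A+2\lambda B/I)$. Finally, (7) gives $\Gamma(\theta^i)\le2\lambda r_i+p_i$, and hence
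$$\frac1I\sum_{i=1}^I\mathbb E\,\Gamma(\theta^i)^2\le5(\mathcal S+\mathcal E)\le16\Big(A+\frac{2\lambda B}I\Big).\qquad∎$$
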